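# Short Proofs of the Sampling Limits for Lifted Subspace Clustering with Missing Data

Claude

*Autonomous unpublished manuscript*

## Abstract

*Subspace clustering with missing data* (SCMD) is the task of recovering a union of $k$ subspaces of dimension $d$ in $\mathbb R^n$ from points observed at only $r$ coordinates each. In [Gad22], Gadzinski compared two quadratic liftings of this task: *low algebraic dimension matrix completion* (LADMC) and the *Veronese hitting subspace* (VHS) problem. He showed that a generic union is recoverable with $r=d+2$, whereas LADMC requires $r\approx\sqrt k\,d$. He conjectured that $r=d+2$ makes the VHS problem well-posed whenever $kd\le n$.

We give short, self-contained proofs of all three statements. The conjecture follows from two explicit families of quadratic forms. In fact, the exact VHS threshold is $d+1$, except for unions of three or more lines, where it is $3$. For LADMC, the proof in [Gad22] rests on a theorem of Carlini, Catalisano and Geramita, whose case analysis we replace with one inequality.

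## 1 Introduction

Imagine an unlimited supply of points from a generic union $\Lambda=V_1\cup\dots\cup V_k$ of $d$-dimensional subspaces of $\mathbb R^n$, each revealing only $r$ of its coordinates. How large must $r$ be for a given method to find $\Lambda$?

The methods considered here replace a point $\mathbf x$ by $\mathbf x\mathbf x^T$ and look for the span of the lifted data, following generalized principal component analysis [VMS03]. LADMC, due to Ongie, Pimentel-Alarcón and collaborators [PAOB+17, OPAB+21], uses the entries of $\mathbf x\mathbf x^T$ that can be computed from the observation. Gadzinski's VHS method uses every homogeneous linear relation that the observation imposes on $\mathbf x\mathbf x^T$.

No statement in [Gad22] is labeled a theorem. We take its main result to be the comparison announced in its abstract, which has three parts.

1. The union is determined by its images on $d+2$ coordinates (Proposition 4 there, Proposition 2 here).
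2. LADMC needs about $\sqrt k\,d$ coordinates (Propositions 5 and 6 there, Proposition 3 here).
3. If $kd\le n$, the VHS problem needs at most $d+2$ (Conjecture 1 there, Proposition 4 here).

Gadzinski supported the third part by computation, and we know of no earlier proof. Ours uses only linear algebra.

The second part goes back to [OPAB+21]. Its difficulty lies in counting the quadratic forms that vanish on a generic union, for which [Gad22] cites [CCG12, Theorem 3.2]. The proof in [CCG12] sorts the forms by rank, invokes the dimensions of Fano varieties of quadrics, and then spends several pages on four cases, each with its own induction. We keep the idea of sorting by rank. However, we bound the dimensions directly, treat odd and even ranks together, and finish with a two-line inequality.

Beyond linear algebra, we use only the standard charts of the Grassmannian and elementary dimension counting.

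## 2 The Hitting Subspace Problem

The definitions in this section and the next are those of [Gad22]. A subspace $U$ of a finite-dimensional space $E$ *hits* a family $\mathcal W$ of subspaces if it meets each member non-trivially. Write $U^0\subseteq E^*$ for the annihilator of $U$.

**Definition 1.** *The subspace $U$ is **transversally determined** by $\mathcal W$ when*
$$U\otimes U^0=\sum_{\substack{W\in\mathcal W\\ \dim U\cap W=1}}(U\cap W)\otimes(U^0\cap W^0).\tag{1}$$

To interpret this, recall that the Grassmannian has tangent space $\operatorname{Hom}(U,E/U)$ at $U$, with dual $U\otimes U^0$.

**Proposition 1.** *Suppose $U\cap W=\langle u\rangle$ is a line. Near $U$, the subspaces of dimension $\dim U$ that hit $W$ form a submanifold. Its tangent space is $\{f: f(u)\in (U+W)/U\}$, which has annihilator $u\otimes(U^0\cap W^0)$.*

*Proof.* Write $W=\langle u\rangle\oplus W'$ and extend $W'$ to a complement $C$ of $U$. The subspaces near $U$ are graphs of linear maps $f\colon U\to C$. Such a graph hits $W$ exactly when $f(u)\in W'$, which is a linear condition on $f$. Now identify $C$ with $E/U$. $\square$

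Thus (1) says that these submanifolds have no common non-zero tangent vector. We will verify (1) by finding non-zero vectors $u$ that span $U$ and each satisfy
$$U^0=\sum_{\substack{W\in\mathcal W\\ U\cap W=\langle u\rangle}}U^0\cap W^0.\tag{2}$$
This suffices because the right side of (1) then contains each $u\otimes U^0$.

## 3 Two Relaxations of SCMD

Put $T(m)=m(m+1)/2$ for $m\ge0$, and $T(m)=0$ for $m<0$. Let $S\mathbb R^n$ be the space of symmetric $n\times n$ matrices, and let $\eta(\mathbf x)=\mathbf x\mathbf x^T$. Composition with $\eta$ identifies functionals on $S\mathbb R^n$ with quadratic forms. For $X\subseteq\mathbb R^n$, the annihilator of $\langle\eta(X)\rangle$ is therefore the space $I(X)$ of quadratic forms vanishing on $X$.

For a subspace $L$, put $S(L)=\langle\eta(L)\rangle$. This is the space of symmetric matrices with columns in $L$, and it has dimension $T(\dim L)$.

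Let $\mathcal K_r$ be the family of kernels of projections onto $r$ coordinates, which we call the *observed* coordinates. For $K\in\mathcal K_r$, let $Q(K)$ be the space of symmetric matrices whose observed $r\times r$ block is zero. Then $Q(K)^0$ consists of the quadratic forms in the observed coordinates.

Throughout, $1\le d<n$ and
$$\mathcal V=\langle\eta(\Lambda)\rangle=S(V_1)+\dots+S(V_k),\qquad \mathcal V^0=I(\Lambda).$$

**Definition 2.** *The numbers $\mathrm{LADMC}(\Lambda)$ and $\mathrm{VHS}(\Lambda)$ are the least $r\ge 1$ for which $\mathcal V$ is transversally determined by, respectively,*
$$\{\langle\eta(\mathbf x)\rangle+Q(K):\mathbf x\in\Lambda,\ K\in\mathcal K_r\}\quad\text{and}\quad\{S(\langle\mathbf x\rangle+K):\mathbf x\in\Lambda,\ K\in\mathcal K_r\}.$$

**Definition 3.** *The space $\mathcal V$ is **$Q(\mathcal K_r)$-identifiable** when $I(\Lambda)$ is spanned by forms that each involve at most $r$ coordinates.*

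We always take $\Lambda$ to be generic, that is, outside a proper Zariski-closed set of configurations. In particular, we may assume the following.

- **(G1)** Every projection onto $d$ coordinates is injective on each $V_i$.
- **(G2)** The $V_i$ have distinct images under every projection onto $d+1$ coordinates.
- **(G3)** If $kd\le n$, the sum $V_1+\dots+V_k$ is direct.

## 4 Questions and Answers

**Question 1.** *How many coordinates per point suffice to recover $\Lambda$ by some method?*

**Question 2.** *How many are needed by LADMC and by the VHS problem?*

For the first question we match up overlapping projections, as in [Gad22], but one fixed overlap is enough. (See [PAN16] for a finer study of sampling requirements.)

**Proposition 2.** *If $d+2\le n$, then $\Lambda$ can be reconstructed from its images under the projections onto $d+2$ coordinates.*

*Proof.* By (G1), $V_i$ is given by linear equations $x_t=f_{i,t}(x_1,\dots,x_d)$ for $t>d$. For $t>d+1$, the maximal subspaces in the image of $\Lambda$ on the coordinates $1,\dots,d+1,t$ are the images of the $V_i$. This image therefore reveals the set of pairs $(f_{i,d+1},f_{i,t})$. By (G2), the first entries are distinct, so grouping the pairs by their first entry recovers the equations of each $V_i$. $\square$

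For LADMC we need the following count, which is proved in the Appendix.

**Lemma 1.** *If $2d\le n$, then $\dim\mathcal V=\min\{kT(d),T(n)\}$.*

**Proposition 3.** *Let $2d\le r\le n$ and $r'=\min\{r+2,n\}$.*

1. *If $kT(d)\ge T(r)$ and $I(\Lambda)\neq0$, then $\mathcal V$ is not $Q(\mathcal K_r)$-identifiable, and $\mathrm{LADMC}(\Lambda)>r$.*
2. *If $kT(d)\le T(r)$, then $\mathcal V$ is $Q(\mathcal K_{r'})$-identifiable, and $\mathrm{LADMC}(\Lambda)\le r'$.*

The hypothesis $I(\Lambda)\ne0$ is implicit in [Gad22]; without it, identifiability holds vacuously. The device of adding two coordinates comes from [PAOB+17, OPAB+21].

*Proof.* The image of $\Lambda$ on any $r$ coordinates is a generic union in $\mathbb R^r$. By Lemma 1, the map $\mathcal V\to S\mathbb R^r$ that extracts the observed block has rank $\min\{kT(d),T(r)\}$.

In case 1 this map is onto, so no non-zero form in $r$ or fewer coordinates vanishes on $\Lambda$. Identifiability fails, and with at most $r$ observed coordinates every summand in (1) is zero.

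In case 2 the map is injective, since $\dim\mathcal V\le kT(d)$. Dually, each quadratic monomial $\mu$ agrees on $\Lambda$ with a form $h_\mu$ in the first $r$ coordinates. Any $q=\sum c_\mu\mu\in I(\Lambda)$ can be written as
$$q=\sum c_\mu(\mu-h_\mu)+\sum c_\mu h_\mu .$$
Each $\mu-h_\mu$ lies in $I(\Lambda)$ and involves at most $r'$ coordinates. The last sum then also lies in $I(\Lambda)$, and it involves at most $r$. This proves identifiability.

Injectivity also gives $\mathcal V\cap Q(K)=0$ for $K\in\mathcal K_{r'}$. So for non-zero $\mathbf x\in\Lambda$, the space $W=\langle\eta(\mathbf x)\rangle+Q(K)$ meets $\mathcal V$ in $\langle\eta(\mathbf x)\rangle$, and $\mathcal V^0\cap W^0=I(\Lambda)\cap Q(K)^0$. Identifiability now gives (2) for $u=\eta(\mathbf x)$. $\square$

For example, let $k\ge4$ and define $r_0>0$ by $r_0(r_0+1)=kd(d+1)$, so that $r_0\ge 2d$. If $r_0<n$, then
$$r_0<\mathrm{LADMC}(\Lambda)\le\lceil r_0\rceil+2.$$
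This is the estimate $\mathrm{LADMC}(\Lambda)\approx\sqrt k\,d$.

We now come to Gadzinski's conjecture.

**Proposition 4.** *If $kd\le n$, then $\mathrm{VHS}(\Lambda)\le d+2$. More precisely,*
$$\mathrm{VHS}(\Lambda)=\begin{cases}3&\text{if } d=1\text{ and }k\ge3,\\ d+1&\text{otherwise.}\end{cases}$$

We prove the upper bound here. The matching lower bound, which the conjecture does not require, is in the Appendix.

*Proof of the upper bound.* Let $r$ be the stated value. Then $d+1\le r\le n$, and $r\ge3$ if $k\ge3$. By (G3), we can write $\mathbb R^n=V_0\oplus V_1\oplus\dots\oplus V_k$, where $V_0$ may be zero. Let $P_j$ be the projection onto $V_j$ along the other summands.

If $M=M_1+\dots+M_k$ with $M_j\in S(V_j)$, then $M_j=MP_j^T$, so the columns of $M_j$ lie in the column space of $M$. Hence, for every subspace $L$,
$$\mathcal V\cap S(L)=S(V_1\cap L)\oplus\dots\oplus S(V_k\cap L).\tag{3}$$

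Take a non-zero $\mathbf x\in V_1$ lying outside $V_j+K$ for all $j\ge2$ and $K\in\mathcal K_r$. By (G1) and (G2), this excludes finitely many proper subspaces of $V_1$, so the resulting matrices $\eta(\mathbf x)$ span $S(V_1)$. By symmetry among $V_1,\dots,V_k$, it is enough to prove (2) for $u=\eta(\mathbf x)$.

Each space $L_K=\langle\mathbf x\rangle+K$ meets $V_1$ in $\langle\mathbf x\rangle$ and meets $V_2,\dots,V_k$ trivially. By (3), $\mathcal V\cap S(L_K)=\langle\eta(\mathbf x)\rangle$. It remains to show that
$$J=\sum_{K\in\mathcal K_r}I(\Lambda\cup L_K)$$
is all of $I(\Lambda)$. We exhibit two families in $J$, built from linear forms $a$ and $b$.

**(A)** *If $a$ vanishes on $V_1$ and $b$ vanishes on $V_2,\dots,V_k$, then $ab\in J$.*

By (G1), $V_1^0$ is spanned by forms in at most $d+1$ coordinates, so we may assume that $a$ is one of these. The product vanishes on $\Lambda$. It also vanishes on $L_K$ whenever the coordinates appearing in $a$ are observed.

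**(B)** *If $r\ge3$ and $a(\mathbf x)=b(\mathbf x)=0$, then $a\cdot(b\circ P_j)-b\cdot(a\circ P_j)\in J$ for every $j$.*

This form vanishes on $\Lambda$, because $P_j$ acts on each $V_i$ as zero or as the identity. Choose $s$ with $x_s\neq0$, and write $\mathbf e^t$ for the coordinate functionals. The forms $x_s\mathbf e^t-x_t\mathbf e^s$ span $\langle\mathbf x\rangle^0$, so by bilinearity we may assume that $a$ and $b$ are among them. Together they involve at most three coordinates, and both vanish on $L_K$ whenever those coordinates are observed.

Now use a basis adapted to $V_0\oplus\dots\oplus V_k$, so that the variables fall into blocks $0,\dots,k$. The space $I(\Lambda)$ is spanned by the quadratic monomials whose factors do not both lie in a single block $j\ge1$.

- If one factor is in block $1$, call it $b$ and apply (A).
- Otherwise, if one factor is in block $0$, call it $b$ and apply (A).
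- Otherwise, $a$ and $b$ lie in distinct blocks $i,j\ge2$. Then $k\ge3$, so (B) applies. Since $b\circ P_j=b$ and $a\circ P_j=0$, the form in (B) is $ab$.

Thus $J=I(\Lambda)$. $\square$

## 5 Conclusions and Future Work

We have proved all three parts of the comparison in [Gad22]. When $kd\le n$, the VHS threshold is at most $d+2$ however large $k$ is, and the explicit conditions (G1)–(G3) are all the genericity this requires.

Two problems remain. The first is to determine $\mathrm{VHS}(\Lambda)$ for $kd>n$, where the projections $P_j$ are unavailable.

The second is to obtain a global guarantee. Transversal determinacy, in terms of which the conjecture is stated, is a local property. Indeed, for $r<n$ the span of $\eta(\mathbf e_1),\dots,\eta(\mathbf e_{r+1})$ hits every $S(\langle\mathbf x\rangle+K)$ regardless of the data, because each $K\in\mathcal K_r$ contains one of these standard basis vectors. A global statement must exclude such solutions, for instance by requiring each lifted point to have its observed block.

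## Appendix: Proofs

All sets in the next proof are semialgebraic, and we use two standard facts about their dimension [BCR98]. A finite union has the largest dimension of its members. Also, if all fibers of a semialgebraic surjection $X\to Y$ have dimension at most $c$, then $\dim X\le\dim Y+c$, and likewise with both inequalities reversed.

*Proof of Lemma 1.* Describe each $V_i$ by a basis, so that configurations form an open subset of $\mathbb R^{knd}$. Let $h$ be the minimum of $\dim I(\Lambda)$ over all configurations, which is also its generic value. Define
$$g(s)=kT(d-s)-T(n-2s).$$
We must show that $h=\max\{0,-g(0)\}$. The inequality $\ge$ holds because $\dim\mathcal V\le kT(d)$.

Let $X$ be the set of pairs consisting of a symmetric matrix $A$ and a configuration on whose subspaces $\mathbf x^TA\mathbf x$ vanishes. Projecting to the configurations gives $\dim X\ge knd+h$. We bound $\dim X$ from above by choosing $A$ first.

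Fix a rank $\rho$ and put $p=\lceil\rho/2\rceil$. A form of rank $\rho$ is specified by its kernel and a non-degenerate form on the quotient. These forms therefore make up a set of dimension
$$\rho(n-\rho)+T(\rho)=T(n)-T(n-\rho)\le T(n)-T(n-2p).$$
Any subspace $U$ on which such a form vanishes has codimension at least $p$. Indeed, $AU\subseteq U^\perp$, so $\rho\le\dim AU+\operatorname{codim}U\le2\operatorname{codim}U$.

Now fix $A$, and consider the tuples $(v_1,\dots,v_d)$ on whose span its form vanishes. After splitting into finitely many cases and reordering, we may suppose that $Av_1,\dots,Av_j$ is a basis for $\langle Av_1,\dots,Av_d\rangle$. The $T(j)$ equations $v_s^TAv_t=0$, for $s\le t\le j$, have independent differentials, since the numbers $\dot v_s^TAv_t$ can be prescribed freely. Each of the other $d-j$ vectors lies in $\ker A+\langle v_1,\dots,v_j\rangle$. The form vanishes on this subspace, so it has codimension at least $p$. Our tuples therefore have codimension at least
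$$T(j)+(d-j)p\ \ge\ \sum_{t=1}^d\min\{t,p\}\ =\ T(d)-T(d-p).$$

Applying this to all $k$ tuples, the part of $X$ with rank $\rho$ has dimension at most $knd+g(p)-g(0)$. Hence $h\le g(p)-g(0)$ for some $p\ge0$, and it suffices to show that $g(p)\le\max\{0,g(0)\}$. This follows by iterating the implication
$$s\ge1,\ \ g(s)>0\quad\Longrightarrow\quad g(s-1)\ge g(s).\tag{4}$$

To prove (4), put $e=d-s$ and $m=n-2s$. Then $e\ge1$, $m\ge2e$, and
$$ke(e+1)>m(m+1)\ge2e(m+1).$$
So $k(e+1)\ge2m+3$, and $g(s-1)-g(s)=k(e+1)-(2m+3)\ge0$. $\square$

*Remark.* Although we do not need it, the same proof covers the generality of [CCG12, Theorem 3.2], which [Gad22] uses for an auxiliary result. That is, if $k\ge 2$ generic subspaces have dimensions $d_1\ge\dots\ge d_k$ with $d_1+d_2\le n$, then $\dim\mathcal V=\min\{\sum T(d_i),T(n)\}$.

Take $g(s)=\sum T(d_i-s)-T(n-2s)$. Only $p\le n-d_1$ can occur in $X$, so we need (4) only for $s\le n-d_1$. Let $e_1\ge e_2\ge\cdots$ be the positive numbers among the $d_i-s$, and let $m=n-2s$. Then $e_1\le m$, and $e_i\le m-e_1$ for $i\ge2$.

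If (4) failed, we would have $\sum(e_i+1)\le2m+2$. When $2e_1\le m$, this gives $\sum e_i(e_i+1)\le m(m+1)$. When $2e_1>m$, it gives
$$\begin{aligned}\sum e_i(e_i+1)&\le e_1(e_1+1)+(m-e_1)(2m+1-e_1)\\&=m(m+1)-(m-e_1)(2e_1-m)\le m(m+1).\end{aligned}$$
Both contradict $g(s)>0$.

*Proof of the lower bound in Proposition 4.* Let $L=\langle\mathbf x\rangle+K$, with $\mathbf x\in\Lambda$ and $K\in\mathcal K_r$, be such that $\mathcal V\cap S(L)$ is a line. By (3), this line is $\langle\eta(\mathbf y)\rangle$ for some $i$ and some $\mathbf y\in V_i\cap L$, and $L$ meets the other subspaces of the union trivially.

Suppose first that $r\le d$. Choose a matrix $B$ and a vector $\mathbf z\in V_1$ with $B\mathbf z\notin V_1$. Define $f\in\operatorname{Hom}(\mathcal V,S\mathbb R^n/\mathcal V)$ by
$$f(M)=BM+MB^T \bmod \mathcal V.$$
The map $N\mapsto(\mathrm{Id}-P_1)NP_1^T$ kills $\mathcal V$, but sends $B\eta(\mathbf z)+\eta(\mathbf z)B^T$ to $(\mathrm{Id}-P_1)B\mathbf z\mathbf z^T\neq0$. So $f\ne0$.

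By (G1), $V_i+K=\mathbb R^n$. Writing $B\mathbf y=\mathbf v+\mathbf w$ with $\mathbf v\in V_i$ and $\mathbf w\in K$, we find
$$B\eta(\mathbf y)+\eta(\mathbf y)B^T=(\mathbf v\mathbf y^T+\mathbf y\mathbf v^T)+(\mathbf w\mathbf y^T+\mathbf y\mathbf w^T)\in\mathcal V+S(L).$$
By Proposition 1, $f$ is a common non-zero tangent vector, and (1) fails.

Suppose finally that $d=1$, $k\ge3$ and $r=2$. The first factor of each summand in (1) is one of the independent lines $S(V_i)$. When it is $S(V_1)$, the space $L$ is a hyperplane $\{a=0\}$ containing neither $V_2$ nor $V_3$. Every form in $I(\Lambda\cup L)$ is then a product $ab$ with $b$ vanishing on $V_2$ and $V_3$, so it vanishes on $V_2+V_3$. Such forms cannot span $I(\Lambda)$, which contains the product of the variables of blocks $2$ and $3$. Again (1) fails. $\square$

## References

[BCR98] Jacek Bochnak, Michel Coste, and Marie-Françoise Roy. *Real Algebraic Geometry*. Springer, 1998.

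[CCG12] Enrico Carlini, Maria Virginia Catalisano, and Anthony V. Geramita. Subspace arrangements, configurations of linear spaces and the quadrics containing them. *Journal of Algebra*, 362:70–83, 2012. arXiv:0909.3802.

[Gad22] Christopher Gadzinski. The Veronese hitting subspace method for subspace clustering with missing data. Manuscript, August 2022.

[OPAB+21] Greg Ongie, Daniel Pimentel-Alarcón, Laura Balzano, Rebecca Willett, and Robert D. Nowak. Tensor methods for nonlinear matrix completion. *SIAM Journal on Mathematics of Data Science*, 3(1):253–279, 2021. arXiv:1804.10266.

[PAN16] Daniel Pimentel-Alarcón and Robert D. Nowak. The information-theoretic requirements of subspace clustering with missing data. In *International Conference on Machine Learning*, 2016.

[PAOB+17] Daniel Pimentel-Alarcón, Gregory Ongie, Laura Balzano, Rebecca Willett, and Robert Nowak. Low algebraic dimension matrix completion. In *55th Annual Allerton Conference on Communication, Control, and Computing*, pages 790–797, 2017.

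[VMS03] René Vidal, Yi Ma, and Shankar Sastry. Generalized principal component analysis (GPCA). In *IEEE Conference on Computer Vision and Pattern Recognition*, 2003.
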